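\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Worst-Case Gain Budget of Free-Will Arbitrary Time Consensus on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free-will arbitrary time (FwAT) consensus laws of Pal et al.\ ($p=1$) and of Tran et al.\ ($p=2$) meet a deadline by means of a gain whose integral diverges. This note shows that, on a connected undirected graph, a finite gain integral already gives any prescribed accuracy from all initial states, and it determines how large the integral must be. Let $H$ be the number $n$ of agents times the largest diagonal entry of the pseudoinverse of $\mc L^p$, where $\mc L$ is the Laplacian, and let $\mu=\lambda_2(\mc L)^p$. For $0<\eps\le1/3$, the least integral that guarantees $\|\mc L\m x\|_\infty\le\eps$ lies between $H-4/\mu$ and $H+(2+\ln(1/\eps))/\mu$. Consequently, if the FwAT gain parameter is a fixed multiple $c>1$ of its published threshold $1/\mu$, the peak gain needed for this guarantee is exponential in $n$ on complete graphs and bounded-degree expanders. A lower bound of order $H$ holds for every increasing coupling function that is bounded above, whereas a hyperbolic sine coupling avoids it. For $p=2$, we also bound the worst-case error under switching among connected graphs.
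\end{abstract}

\section{Introduction}
Prescribed-time consensus protocols make a group of agents agree at an instant $t_f$ chosen by the designer \cite{Wang}. Starting from the scalar law in \cite{PalAuto}, Pal et al.\ \cite{Pal} introduced a free-will arbitrary time (FwAT) protocol, which combines the gain $\eta/(t_f-t)$ with the coupling function $1-\e^{-z}$. Tran, Trinh, Nguyen and Ahn \cite{Tran} found a gap in its analysis. They proposed a diffusive variant and proved that it reaches average consensus at $t_f$ from every initial state when $\eta>1/\lambda_2^2$.

An unbounded gain cannot be implemented, and it makes such algorithms sensitive to noise \cite{Aldana}. It is therefore natural to ask whether independence of the initial state survives when the integral of the gain, called the gain budget, is finite. For systems of linear growth it does not, since a finite budget buys only a fixed contraction factor \cite{Aal}. It also fails for the scalar FwAT law, and the estimate in \cite{Tran} is unbounded over the initial states at each $t<t_f$. Superlinear feedback is a standard way to obtain uniform bounds \cite{Polyakov}, but $1-\e^{-z}$ is superlinear on one side only and saturates on the other.

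This note answers the question for both FwAT laws on connected undirected graphs. The answer is governed by a graph parameter $H$, defined in \eqref{eq:H}, which can be as large as $n-1$ times the relaxation time $1/\mu$ used for tuning in \cite{Pal,Tran}. First, we prove an error bound that is independent of the initial state, and we construct initial states that attain it up to an explicit remainder. Second, for any fixed accuracy $\eps\le1/3$, we show that the least sufficient budget is $H$ up to a bounded number of relaxation times. Third, for the law of \cite{Tran}, we extend the error bound to switching among connected graphs. Fourth, we show that no increasing coupling function that is bounded above can reduce the order $H$. Finally, we determine the required saturation level of the gain, and the worst terminal input for a range of $\eta$, up to constant factors. We are not aware of an earlier bound for these laws before $t_f$ that is uniform in the initial state, or of a matching lower bound.

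Some ideas are borrowed from other areas. After a change of time, the law of \cite{Tran} is a graph version of the crystal surface equation $h_t=\Delta\e^{-\Delta h}$. For that equation, decay rates are known under smallness conditions \cite{Granero,LiuStrain}, and $\Delta h$ may have singularities of one sign \cite{LiuXu,Gao}. Our slow initial states are discrete analogues of these singularities, and the identities \eqref{eq:identities} are discrete forms of those in \cite[Sec.~1.2]{Gao}. Bounds on the velocity of order $1/\tau$ are in the spirit of \cite{Benilan}. The notion of cutoff, and the form of our criterion for it, come from Markov chain theory \cite{Chen}.

Section~\ref{sec:prel} sets up the problem, and Section~\ref{sec:main} contains the main bounds. Other coupling functions are treated in Section~\ref{sec:coupling}. Section~\ref{sec:appl} gives applications, and Section~\ref{sec:concl} concludes.

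\section{Preliminaries}\label{sec:prel}
\subsubsection*{Notation}
We write $\one$ for the all-ones vector, $\m e_k$ for the $k$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Functions and products of vectors are taken entrywise, and $\av{\m v}=\one^\top\m v/n$. Further, $z_+=\max\{z,0\}$ and $\ln_+z=(\ln z)_+$.

\subsection{Graph theory}
The following assumption is in force throughout.
\begin{Assumption}\label{ass}
The graph is undirected and connected, with $n\ge2$ nodes.
\end{Assumption}
Let $\mc L$ be its Laplacian, with eigenvalues $0<\lambda_2\le\dots\le\lambda_n$. Fix $p\in\{1,2\}$, let $\m A=\mc L^p$, and let $\m A^+$ be the pseudoinverse of $\m A$. Define
\begin{equation}\label{eq:H}
H=n\max_k\m A^+_{kk},\qquad \mu=\lambda_2^p,\qquad \kappa=\mu H.
\end{equation}
For $p=1$, $H$ is the largest mean hitting time of a node for the random walk with generator $-\mc L$ and a uniform start \cite{Aldous}. For $p=2$, $\m A^+$ is the matrix that defines the biharmonic distance \cite{Yi}. On $\one^\perp$ we use the norm $\|\m y\|_*=(\m y^\top\m A^+\m y)^{1/2}$.

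\begin{Lemma}\label{lm:graph}
One has $1\le\kappa\le n-1$ and $H\ge(n-1)/\lambda_n^p$. For all $\m v\in\mathbb R^n$, all $\m y\perp\one$ and all $i$,
\begin{align}
|v_i-\av{\m v}|^2&\le (H/n)\,\m v^\top\m A\m v,\label{eq:point}\\
|(\m A^+\m y)_i|^2&\le (H/n)\,\|\m y\|_*^2,\label{eq:dual}\\
\mu\|\m y\|_*^2&\le\|\m y\|^2\le\lambda_n^p\|\m y\|_*^2.\label{eq:norms}
\end{align}
\end{Lemma}
\begin{proof}
The first claims follow from $H\ge\operatorname{tr}\m A^+=\sum_{j\ge2}\lambda_j^{-p}$ and $\m A^+\preceq(\m I_n-\one\one^\top/n)/\mu$. Inequality \eqref{eq:dual} is the Cauchy--Schwarz inequality for the form $\m A^+$, and \eqref{eq:point} is its special case $\m y=\m A\m v$. The spectral theorem gives \eqref{eq:norms}.
\end{proof}

\subsection{FwAT laws and their gain budget}
Consider the agents $\dot{\m x}=\m u$ with the input
\begin{equation}\label{eq:law}
\m u=-g(t)\,\mc L^{p-1}\big(\one-\e^{-\mc L\m x}\big),\quad t_0\le t<t_f,
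\end{equation}
where $g$ is positive and piecewise continuous. For $g(t)=\eta/(t_f-t)$, this is the law of \cite{Pal} if $p=1$ and the law of \cite{Tran} if $p=2$. Both papers require $\eta>1/\mu$.

Let $\tau=\int_{t_0}^tg$ be the budget spent by time $t$, and let a prime denote $d/d\tau$. The vector $\m y=\mc L\m x$ of local disagreements obeys
\begin{equation}\label{eq:flow}
\m y'=\m A\e^{-\m y},\qquad \m y\perp\one,
\end{equation}
and every $\m y(0)\perp\one$ arises from some initial state. Since
\begin{equation}\label{eq:lyap}
\tfrac12(\|\m y\|_*^2)'=-\textstyle\sum_iy_i(1-\e^{-y_i})<0\quad(\m y\neq\m 0),
\end{equation}
all solutions exist for $\tau\ge0$ and tend to $\m 0$. By uniqueness, a nonzero solution never vanishes.

Note that $\|\m y\|_*$ equals $(\m x^\top\mc L\m x)^{1/2}$ for $p=1$, and equals the consensus error $\|\m x-\av{\m x}\one\|$ for $p=2$. We normalize it as $\xi=\|\m y\|_*/\sqrt{nH}$. Then \eqref{eq:norms} gives
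\begin{equation}\label{eq:supxi}
\|\m y\|_\infty\ge\sqrt\kappa\,\xi.
\end{equation}

\begin{definition}\label{def}
With suprema taken over all initial states, the worst-case error and the gain budget for accuracy $\eps$ are
\begin{align*}
\Xi(\tau)&=\sup\xi(\tau),\\
B(\eps)&=\inf\{\tau\ge0:\ \sup\|\m y(\tau)\|_\infty\le\eps\}.
\end{align*}
\end{definition}
The system \eqref{eq:flow} is autonomous, so both suprema are nonincreasing in $\tau$. By continuity of each solution, $\sup\|\m y(\tau)\|_\infty\le\eps$ holds exactly when $\tau\ge B(\eps)$.

\section{Worst-Case Convergence of the FwAT Laws}\label{sec:main}
\subsection{Comments on the existing estimate}
Let $p=2$ and $\bs\delta=\m x-\av{\m x}\one$. Integrating \cite[Eq.~(13)]{Tran} yields
\[
\e^{\lambda_2\|\bs\delta(\tau)\|}-1\le\big(\e^{\lambda_2\|\bs\delta(0)\|}-1\big)\e^{-\mu\tau}.
\]
For large initial errors, this guarantees a given accuracy only after a budget of about $\|\bs\delta(0)\|/\lambda_2$. The comparison system behind it, $z'=-\mu(1-\e^{-z})$, has bounded speed for $z>0$.

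The network does better because the entries of $\m y$ sum to zero. A large positive entry forces negative entries, on which the exponential acts. However, the negative part can be shared among $n-1$ agents, which weakens this effect. The next two subsections quantify these two observations.

\subsection{Estimates that are uniform in the initial state}
Along a nonzero solution of \eqref{eq:flow}, define
\begin{gather*}
\m w=\e^{-\m y},\qquad m=\av{\m w},\qquad D=\m w^\top\m A\m w>0,\\
r=\sqrt{HD/n},\qquad s=r/m,\qquad h(s)=s(1-s)_+ .
\end{gather*}
Since $\av{\m y}=0$, we have $m\ge1$ and $\min_iw_i\le1$. Together with \eqref{eq:point}, this gives
\begin{equation}\label{eq:ws}
|w_i-m|\le r=ms\ \ \text{for all }i,\qquad 1\le m\le1+r.
\end{equation}

\begin{Lemma}\label{lm:ode}
Every nonzero solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:three}
Hm'=-m^2s^2,\quad Hr'\le-r^2,\quad s'\le-\mu mh(s).
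\end{equation}
\end{Lemma}
\begin{proof}
Let $\m d=\m A\m w$. Then $\sum_id_i=0$, $\sum_iw_id_i=D$ and $w_i'=-w_id_i$. Hence
\begin{equation}\label{eq:identities}
m'=-D/n,\qquad D'=-2S,\qquad S:=\textstyle\sum_iw_id_i^2 .
\end{equation}
This proves the first relation.

Let $w_{\min}=\min_iw_i$. Then $D=\sum_i(w_i-w_{\min})d_i$. The Cauchy--Schwarz inequality and \eqref{eq:ws} give
\[
D^2\le n(m-w_{\min})S\le nrS.
\]
Thus $r'/r=-S/D\le-D/(nr)=-r/H$, which is the second relation.

Finally, let $c=D/(nm)$. Expanding the square shows that
\[
\frac{s'}{s}=-\frac SD+\frac D{nm}=-\frac1D\sum_iw_i(d_i-c)^2 .
\]
Here $w_i\ge m(1-s)_+$ by \eqref{eq:ws}, and $\sum_i(d_i-c)^2\ge\|\m d\|^2\ge\mu D$. The third relation follows.
\end{proof}

\begin{Lemma}\label{lm:upper}
Every nonzero solution of \eqref{eq:flow} satisfies $r\le H/\tau$ for $\tau>0$, and
\begin{equation}\label{eq:hint}
\textstyle\int_0^\infty mh(s)\,d\tau\le1/\mu.
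\end{equation}
Moreover, for $\tau\ge H$,
\begin{equation}\label{eq:tail}
s\le\e^{1-\mu(\tau-H)},\qquad r\le\min\{1,\e^{2-\mu(\tau-H)}\}.
\end{equation}
\end{Lemma}
\begin{proof}
By \eqref{eq:three}, $(1/r)'\ge1/H$, so $s\le r\le H/\tau$. Let $\tau_1\le H$ be the first time at which $s\le1$. Since $s$ is nonincreasing, $s\le1$ from then on. Before $\tau_1$ we have $h(s)=0$. Integrating the last relation in \eqref{eq:three} over $[\tau_1,\infty)$ therefore gives \eqref{eq:hint}.

The first relation in \eqref{eq:three} reads $s^2=H(1/m)'$. As $0<1/m\le1$, it follows that $\int_0^\infty s^2\le H$. On $[\tau_1,\infty)$ we have
\[
(\ln s+s)'=(1+s)s'/s\le-\mu(1-s^2),
\]
while $1-s^2<0$ on $[0,\tau_1)$. Hence, for $\tau\ge H$,
\[
\ln s+s\le1-\mu\textstyle\int_0^\tau(1-s^2)\le1-\mu(\tau-H).
\]
This is the bound on $s$. For $\tau\ge H$ we also have $r\le1$, so $m\le2$ by \eqref{eq:ws}. Thus $r\le2s$, which gives the bound on $r$.
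\end{proof}

\subsection{Slow initial states}
Let $k$ attain the maximum in \eqref{eq:H}. For $M>0$, consider the solution with
\begin{equation}\label{eq:spike}
\m y(0)=M(n\m e_k-\one).
\end{equation}
Agent $k$ starts on the saturating side of the coupling function, and the others share the opposite disagreement equally. We follow the solution through
\[
q=(\m A^+\m y)_k/H,\qquad \rho=1-w_k/m .
\]
Then $q(0)=M$, and $q\le\xi$ by \eqref{eq:dual}. From \eqref{eq:flow} and \eqref{eq:ws},
\begin{equation}\label{eq:q}
Hq'=-m\rho,\qquad \rho\le\min\{1,s\}.
\end{equation}

\begin{Lemma}\label{lm:lower}
The solution starting from \eqref{eq:spike} satisfies
\begin{gather}
\e^{-q(\tau)}\le\e^{-M}+\e^{1/\kappa}\tau/H\quad\text{for all }\tau\ge0,\label{eq:qlow}\\
\textstyle\int_0^\infty m(s-\rho)\,d\tau\le1/\mu.\label{eq:defect}
\end{gather}
\end{Lemma}
\begin{proof}
Let $Q=q-\ln m$. Since $m(0)\le\e^M$, we have $Q(0)\ge0$. By \eqref{eq:three}, \eqref{eq:q} and the inequality $s^2\ge s-h(s)$,
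\[
HQ'=m(s^2-\rho)\ge m(s-\rho)-mh(s).
\]
Integrating and using \eqref{eq:hint}, we obtain
\[
HQ(\tau)\ge\textstyle\int_0^\tau m(s-\rho)-1/\mu ,
\]
where the integrand is nonnegative. As $\tau\to\infty$ we have $Q\to0$, which proves \eqref{eq:defect}.

The same inequality shows that $Q\ge-1/\kappa$, that is, $m\e^{-q}\le\e^{1/\kappa}$. Therefore $(\e^{-q})'=\e^{-q}m\rho/H\le\e^{1/\kappa}/H$, and \eqref{eq:qlow} follows.
\end{proof}

\subsection{Worst-case error and gain budget}
The two sets of estimates match, and they give our main results.

\begin{Theorem}\label{thm:profile}
Let Assumption~\ref{ass} hold and $p\in\{1,2\}$. Under the law \eqref{eq:law}, for all $\tau>0$,
\[
-\frac1\kappa\le\Xi(\tau)-\ln_+\frac H\tau\le\frac3\kappa .
\]
For $\tau\ge H$, one also has $\Xi(\tau)\le\kappa^{-1}\e^{2-\mu(\tau-H)}$.
\end{Theorem}
\begin{proof}
We have $\|\m y'\|_*=\sqrt D=r\sqrt{n/H}$ and $\m y\to\m 0$. Hence $\xi(\tau)\le H^{-1}\int_\tau^\infty r$. By Lemma~\ref{lm:upper}, $\int_\tau^Hr\le H\ln(H/\tau)$ for $\tau\le H$, and $\int_H^\infty r\le3/\mu$. This proves the first upper bound. The second follows by integrating the exponential bound on $r$ in \eqref{eq:tail}.

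For the lower bound, use $\Xi\ge\max\{q,0\}$ and let $M\to\infty$ in \eqref{eq:qlow}.
\end{proof}

\begin{Theorem}\label{thm:budget}
Let Assumption~\ref{ass} hold, $p\in\{1,2\}$ and $0<\eps\le1/3$. Then
\begin{equation}\label{eq:budget}
H-\frac4\mu\le H\e^{-4/\kappa}\le B(\eps)\le H+\frac{2+\ln(1/\eps)}\mu .
\end{equation}
In addition,
\begin{equation}\label{eq:smalleps}
B(\eps)\ge\frac1\mu\ln\frac1{16\eps\sqrt\kappa}.
\end{equation}
\end{Theorem}
\begin{proof}
Let $\tau$ equal the right-hand side of \eqref{eq:budget}. By \eqref{eq:tail}, every nonzero solution has $s\le\eps/\e\le\tanh(\eps/2)$. Since $\av{\m y}=0$, \eqref{eq:ws} gives
\[
\|\m y\|_\infty\le\max_iy_i-\min_iy_i\le\ln\frac{1+s}{1-s}\le\eps .
\]
This proves the upper bound.

For the lower bound, write $B=B(\eps)$ and take the solution starting from \eqref{eq:spike}. For $\tau\ge B$ we have $w_k/m\ge\e^{-2/3}>1/2$, so $\rho\le\min\{1/2,s\}$. We claim that then
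\[
\rho\le2h(s)+(s-\rho).
\]
If $s\le1/2$, then $\rho\le s\le2h(s)$. If $1/2\le s\le1$, then $2h(s)+s-2\rho\ge(2s-1)(1-s)\ge0$. If $s\ge1$, then $s-\rho\ge1/2\ge\rho$. This proves the claim.

By \eqref{eq:q}, \eqref{eq:hint} and \eqref{eq:defect}, it follows that
\[
Hq(B)=\textstyle\int_B^\infty m\rho\,d\tau\le3/\mu .
\]
Thus \eqref{eq:qlow} gives $\e^{-3/\kappa}\le\e^{-M}+\e^{1/\kappa}B/H$. Letting $M\to\infty$, we obtain $B\ge H\e^{-4/\kappa}\ge H-4/\mu$.

The bound \eqref{eq:smalleps} is proved in Appendix~\ref{app:small}.
\end{proof}

We say that a sequence of graphs has a \emph{cutoff} if $B(\eps)/B(1/3)\to1$ for every fixed $\eps\in(0,1/3]$. In that case, the budget is asymptotically independent of the accuracy.

\begin{Corollary}\label{cor:cutoff}
For $0<\eps\le1/3$, $B(\eps)$ equals $H+\mu^{-1}\ln(1/\eps)$ up to absolute constant factors. A sequence of connected undirected graphs has a cutoff if and only if $\kappa\to\infty$, and then $B(\eps)/H\to1$.
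\end{Corollary}
\begin{proof}
Since $\kappa\ge1$, Theorem~\ref{thm:budget} gives $\mu B\ge\e^{-4}\kappa$ and $|\mu B-\ln(1/\eps)|\le3\kappa$. These imply the first claim. If $\kappa\to\infty$, then $B(\eps)/H\to1$ by \eqref{eq:budget}. If $\kappa\le\kappa_0$ along a subsequence, then $\mu B(1/3)\le\kappa_0+4$ there. By \eqref{eq:smalleps}, $\mu B(\eps)\ge2(\kappa_0+4)$ for a small fixed $\eps$, so there is no cutoff.
\end{proof}

\subsubsection*{Example 1}
On the complete graph, $\kappa=n-1$. On bounded-degree expanders, $\mu$ is of order one, while $H$ is of order $n$ by Lemma~\ref{lm:graph}. More generally, $\lambda_n\le2d_{\max}$ for maximum degree $d_{\max}$. Hence every family of graphs of bounded degree needs a budget that is at least linear in $n$.

On the torus $\mathbb Z_N^d$ with $d$ fixed, symmetry gives $H=\operatorname{tr}\m A^+$. The eigenvalues of $\mc L$ are comparable to $\|\m j\|^2/N^2$, where $\m j\in\mathbb Z^d\cap(-N/2,N/2]^d$. So $\kappa$ is comparable to $\sum_{\m j\ne\m 0}\|\m j\|^{-2p}$. The law of \cite{Pal} therefore has a cutoff exactly when $d\ge2$, and the law of \cite{Tran} exactly when $d\ge4$.

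\subsection{Switching graph topologies}
Let $p=2$, and let the graph switch within a finite family of connected undirected graphs on the same nodes. We allow any switching signal with finitely many switches on each bounded $\tau$-interval. Let $\bar H$ be the largest $H$ in the family and $\bar\mu$ the smallest $\mu$. Then $\bar\kappa:=\bar\mu\bar H\ge1$. Let $\bar\Xi(\tau)$ be the supremum of $\|\bs\delta(\tau)\|/\sqrt{n\bar H}$ over all initial states and switching signals.

\begin{Theorem}\label{thm:switch}
In this setting, for all $\tau>0$,
\[
-\frac1{\bar\kappa}\le\bar\Xi(\tau)-\ln_+\frac{\bar H}\tau\le\frac{2+\ln\bar\kappa}{\bar\kappa}.
\]
\end{Theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:profile} applied to a graph with $H=\bar H$, for which $\kappa\ge\bar\kappa$.

For the upper bound, put $\xi=\|\bs\delta\|/\sqrt{n\bar H}$ and $\gamma=1/\bar\kappa$. The function $\xi$ is continuous, and we may assume that it is positive. Between switches, define $\m A,\m y,\m w,m$ from the current graph. By \eqref{eq:lyap} and Jensen's inequality,
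\begin{equation}\label{eq:sw}
\bar H\xi\xi'=-\av{\m w\ln\m w}\le-m\ln m\le0 .
\end{equation}
Let $\m a=\m A^+\m y/(\bar H\xi)=\mc L^+\bs\delta/(\bar H\xi)$. Then $|a_i|\le1$ by \eqref{eq:dual}, and
\[
\av{\m a}=0,\qquad\av{\m a^2}\le\gamma,\qquad\av{\m a\m y}=\xi .
\]
Thus $\bs\pi=\one-\m a$ is nonnegative with mean one. Jensen's inequality with weights $\pi_i/n$, together with $\pi_i\ln\pi_i\le\pi_i(\pi_i-1)$, gives
\[
\ln m\ge\av{\bs\pi\ln\m w}-\av{\bs\pi\ln\bs\pi}\ge\xi-\gamma=:\zeta .
\]

If $\zeta(\tau)\le\gamma$, the claim holds. Otherwise $\zeta>\gamma$ on $[0,\tau]$, and \eqref{eq:sw} yields $\bar H\zeta'\le-\zeta\e^\zeta/(\zeta+\gamma)$ there. With $\zeta=\zeta(\tau)$, it follows that
\[
\frac\tau{\bar H}\le\int_\zeta^\infty\!\e^{-z}\Big(1+\frac\gamma z\Big)dz\le\e^{-\zeta}\Big(1+\gamma\!\int_0^\infty\!\frac{\e^{-z}dz}{z+\gamma}\Big).
\]
The last integral equals $\int_0^\infty\e^{-z}\ln(1+\bar\kappa z)\,dz$. By concavity, it is at most $\ln(1+\bar\kappa)\le1+\ln\bar\kappa$. Taking logarithms gives $\zeta\le\ln(\bar H/\tau)+\gamma(1+\ln\bar\kappa)$, as required.
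\end{proof}
Thus, when $\bar\kappa\to\infty$, switching has the same limiting worst-case error profile as the slowest fixed graph of the family.

\section{Other Coupling Functions}\label{sec:coupling}
We next ask whether a different nonlinearity can reduce the budget. Let $\varphi:\mathbb R\to\mathbb R$ be locally Lipschitz and strictly increasing, with $\varphi(0)=0$. Consider
\begin{equation}\label{eq:general}
\m u=-g(t)\,\mc L^{p-1}\varphi(\mc L\m x).
\end{equation}
Then $\m y'=-\m A\varphi(\m y)$. The norm $\|\m y\|_*$ is nonincreasing, so solutions exist for all $\tau\ge0$. Define $B_\varphi(\eps)\in(0,\infty]$ as in Definition~\ref{def}.

\begin{Theorem}\label{thm:coupling}
Let Assumption~\ref{ass} hold, $p\in\{1,2\}$ and $0<\eps\le1/3$. For the law \eqref{eq:general}, the following hold.
\begin{enumerate}[(i)]
\item If $b:=\sup\varphi<\infty$, then $B_\varphi(\eps)\ge H/[4(b-\varphi(-1))]$.
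\item If $b<\infty$, then along any sequence of graphs with $\kappa\to\infty$,
\[
\liminf\frac{B_\varphi(\eps)}H\ge\int_0^\infty\frac{dz}{b-\varphi(-z)}.
\]
\item If $\varphi=\sinh$, then $B_\varphi(\eps)\le\mu^{-1}\ln(\e\Lambda/\eps)$, where $\Lambda=\sqrt{n(\lambda_n/\lambda_2)^p}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Start from \eqref{eq:spike} with $M=1$, so that $\xi(0)=1$. Let $c=b-\varphi(-1)$ and $F=\sum_i\int_0^{y_i}\varphi\ge0$. Then $F(0)\le nc$ and $F'=-\|\m y'\|_*^2$. By the Cauchy--Schwarz inequality,
\[
\|\m y(\tau)-\m y(0)\|_*^2\le\tau nc.
\]
At $\tau=H/(4c)$ we thus have $\xi\ge1/2$, and $\|\m y\|_\infty>\eps$ by \eqref{eq:supxi}.

(ii) See Appendix~\ref{app:coupling}.

(iii) Let $\theta=\|\m y\|_*\sqrt{\mu/n}$. By \eqref{eq:norms}, $\theta^2\le\av{\m y^2}$ and $\|\m y\|_\infty\le\Lambda\theta$. The function $z\mapsto\sqrt z\sinh\sqrt z$ has a power series with nonnegative coefficients, so it is convex and increasing for $z\ge0$. Hence
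\[
\theta\theta'=-\mu\av{\m y\sinh\m y}\le-\mu\theta\sinh\theta .
\]
Integration gives $\tanh(\theta/2)\le\e^{-\mu\tau}$. At $\tau=\mu^{-1}\ln(\e\Lambda/\eps)$, the right-hand side is $\eps/(\e\Lambda)\le\tanh(\eps/(2\Lambda))$. Therefore $\Lambda\theta\le\eps$.
\end{proof}

For $\varphi(z)=1-\e^{-z}$, the integral in (ii) equals one, so the bound is attained by Corollary~\ref{cor:cutoff}. Two-sided exponential couplings are not new in prescribed-time control; see the examples listed in \cite{Kuang}. Part (iii) shows what they gain in a network. On bounded-degree expanders and for fixed $\eps$, the budget falls from order $n$ to $O(\ln n)$.

\section{Application to Gain Saturation and Control Effort}\label{sec:appl}
Let $T=t_f-t_0$. For the FwAT gain $g(t)=\eta/(t_f-t)$,
\begin{equation}\label{eq:time}
t_f-t=T\e^{-\tau/\eta},\qquad g=(\eta/T)\e^{\tau/\eta}.
\end{equation}
When $\eta\ge1/\mu$, an additive error of order $1/\mu$ in the budget changes these quantities only by a constant factor.

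\subsection{Saturated gain}
Replace $g$ in \eqref{eq:law} by $\min\{\eta/(t_f-t),K\}$. Let $K^*$ be the least level $K\ge\eta/T$ for which $\|\mc L\m x(t_f)\|_\infty\le\eps$ holds for every initial state.

\begin{Corollary}\label{cor:gain}
Let Assumption~\ref{ass} hold, $p\in\{1,2\}$, $\eta\ge1/\mu$ and $0<\eps\le1/3$. Then
\[
\e^{-5}\,\frac\eta T\,\e^{H/\eta}\le K^*\le\frac\e\eps\,\frac\eta T\,\e^{H/\eta}.
\]
\end{Corollary}
\begin{proof}
The saturated gain has total integral $\eta(1+\ln(KT/\eta))$. Hence $K^*=(\eta/T)\max\{1,\e^{B(\eps)/\eta-1}\}$. Now apply \eqref{eq:budget} and $\eta\mu\ge1$.
\end{proof}

The tuning $\eta=c/\mu$ with a fixed $c>1$ is admissible in \cite{Pal,Tran}. It produces the factor $\e^{\kappa/c}$, which is exponential in $n$ on complete graphs and bounded-degree expanders. In contrast, $\eta=H$ gives $K^*$ of order $H/T$ for fixed $\eps$. This order is optimal among all gain profiles in \eqref{eq:law}, because any profile that guarantees accuracy $\eps$ has $\sup g\ge B(\eps)/T\ge\e^{-4}H/T$.

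\subsection{Control input near the deadline}
A large gain need not produce a large input, since it may multiply a small signal. Here it does. Take $p=2$ and the unsaturated FwAT gain. Let $U$ be the supremum of $\|\m u(t)\|$ over all initial states and all $t\in[t_0+T/2,t_f)$.

\begin{Corollary}\label{cor:input}
Let Assumption~\ref{ass} hold, $p=2$ and $1/\mu\le\eta\le H/3$. Then
\[
\e^{-2}U_0\le U\le\e^2U_0,\qquad U_0:=\frac\eta T\sqrt{\frac nH}\,\e^{H/\eta}.
\]
\end{Corollary}
\begin{proof}
Since $\|\m u\|=g\sqrt D$, we have $\|\m u\|/U_0=r\e^{(\tau-H)/\eta}$. The times in question correspond to $\tau\ge\eta\ln2$. For $\tau\ge H$, the ratio is at most $\e^2$ by \eqref{eq:tail}. For $\eta\ln2\le\tau\le H$, it is at most $(H/\tau)\e^{(\tau-H)/\eta}\le1$. Indeed, since $H/\eta\ge3$, the convex function $\e^z/z$ attains its maximum over $[\ln2,H/\eta]$ at the right endpoint.

For the lower bound, take $\tau=H-2\eta\ge\eta$. Theorem~\ref{thm:profile} gives $\Xi(\tau)\ge2\eta/H-1/\kappa\ge\eta/H$. Hence $\sup\|\bs\delta(\tau)\|\ge\eta\sqrt{n/H}$. By \eqref{eq:time}, this error is removed within the remaining time $T\e^{2-H/\eta}$. Dividing gives $U\ge\e^{-2}U_0$.
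\end{proof}

The double-integrator protocol in \cite[Sec.~IV]{Tran} makes the velocity equal to the right-hand side of \eqref{eq:law}, with $p=2$, from an intermediate time $t_1$ on. Its positions therefore obey the upper bounds of Theorems~\ref{thm:profile} and~\ref{thm:budget}, with $\tau$ counted from $t_1$. If the velocity tracking error is zero at $t_0$, it stays zero. So the lower bounds of these theorems hold with $\tau$ counted from $t_0$, and the lower bound of Corollary~\ref{cor:input} holds for the velocity.

\subsubsection*{Example 2}
The slow behavior does not require large initial states. Take the complete graph with $n\ge5$, $p=2$, $\eta=2/\lambda_2^2$ and $\m x(t_0)=\m e_1$. This is \eqref{eq:spike} with $M=1$. By symmetry, $q=x_1-x_j$ for every $j\ne1$. At $\tau=H/4$, \eqref{eq:qlow} gives $\e^{-q}\le\e^{-1}+\e^{1/4}/4<\e^{-1/3}$. Thus more than a third of the initial gap remains at time $t_f-T\e^{-(n-1)/8}$. For $n=201$ and $T=1$\,s, the agents must close it in less than $1.4\times10^{-11}$\,s.

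\section{Conclusion}\label{sec:concl}
On connected undirected graphs, the convergence guarantee of both FwAT laws can be made uniform in the initial state before the deadline. The limit of this improvement is the budget $H$, which was located to within a bounded number of relaxation times for each fixed accuracy $\eps\le1/3$. The result is asymptotically exact when $\kappa\to\infty$, and exact up to constant factors otherwise. It suggests tuning $\eta$ by $H$ instead of $1/\mu$, or using a coupling function that is superlinear on both sides. The lower bounds concern laws of the form \eqref{eq:general}; they make no claim about other protocols or about directed graphs.

\appendices
\section{Proof of \eqref{eq:smalleps}}\label{app:small}
Let $\m A\m v=\mu\m v$ with $\av{\m v^2}=1/\kappa$. Then $\av{\m v}=0$, and $|v_i|\le1$ by \eqref{eq:point}. Take $\m y(0)=\m v/8$ and put $\ell=\ln m$. Since $\e^{-z}-1+z\le z^2$ for $|z|\le1$, we have $\ell(0)\le m(0)-1\le1/(64\kappa)$. As $m$ decreases, $\kappa\ell\le1/64$ at all times.

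We claim that $s^2\ge\frac32\kappa\ell$. This is clear if $s\ge1/4$. If $s<1/4$, then $\bs\omega=\m w/m$ has entries at least $3/4$. For $z\ge3/4$ one has $z-1-\ln z\le\frac23(z-1)^2$. Hence
\[
\ell=\av{\bs\omega-\one-\ln\bs\omega}\le\tfrac23\av{(\bs\omega-\one)^2}\le\frac{2D}{3n\mu m^2}=\frac{2s^2}{3\kappa},
\]
which proves the claim. By \eqref{eq:three}, $\ell'=-ms^2/H\le-\frac32\mu\ell$. Therefore
\[
\kappa(m-1)\le2\kappa\ell\le\e^{-3\mu\tau/2}/32.
\]

Let $\alpha=\kappa\av{\m v\m y}$, so that $\alpha(0)=1/8$. The vector $\m w-\one+\m y$ is nonnegative with mean $m-1$. Thus
\[
\alpha'+\mu\alpha=\kappa\mu\av{\m v(\m w-\one+\m y)}\ge-\mu\e^{-3\mu\tau/2}/32 .
\]
Integration gives $\e^{\mu\tau}\alpha\ge1/8-1/16$. Since $\alpha\le\sqrt\kappa\|\m y\|_\infty$, we conclude that $\|\m y(\tau)\|_\infty\ge\e^{-\mu\tau}/(16\sqrt\kappa)$. This implies \eqref{eq:smalleps}.

\section{Proof of Theorem~\ref{thm:coupling}(ii)}\label{app:coupling}
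If $\varphi$ is also bounded below, then $\m y'$ is bounded on each graph and $B_\varphi(\eps)=\infty$. So assume that $\varphi$ maps $\mathbb R$ onto $(-\infty,b)$. Fix $0<q_1<M$, and choose $\beta\in(0,b)$ such that
\begin{equation}\label{eq:beta}
2M^2(b-\beta)/\beta\le q_1^2/8.
\end{equation}
Let $c(z)=\beta-\varphi(-z)$, and let $\tilde q$ solve $H\tilde q'=-c(\tilde q)$ with $\tilde q(0)=M$. It reaches $q_1$ at
\[
\tau_*=H\int_{q_1}^M\frac{dz}{c(z)}\le\frac{HM}\beta .
\]
On $[0,\tau_*]$, we compare the solution $\m y$ starting from \eqref{eq:spike} with $\tilde{\m y}=\tilde q(n\m e_k-\one)$.

Let $\m a=n\m A^+\m e_k/H$. Since $\m A^+$ is positive semidefinite and $\m A^+_{kk}$ is its largest diagonal entry, $a_k=1$ and $|a_i|\le1$. Also, $\av{\m a^2}\le n\m A^+_{kk}/(\mu H^2)=1/\kappa$. Put
\[
\m f=\varphi(-\tilde q)\one+c(\tilde q)\m a .
\]
Then $\tilde{\m y}'=-\m A\m f$, and hence
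\[
\tfrac12\big(\|\m y-\tilde{\m y}\|_*^2\big)'=\textstyle\sum_i(y_i-\tilde y_i)(f_i-\varphi(y_i)).
\]
Each $f_i$ lies in $[\varphi(-M)-c(M),\beta]$. Thus $z_i=\varphi^{-1}(f_i)$ satisfies $|z_i|\le Z$, where $Z$ does not depend on the graph. The $i$th summand is positive only when $y_i$ lies between $\tilde y_i$ and $z_i$. It is therefore at most $|z_i-\tilde y_i|\,|f_i-\varphi(\tilde y_i)|$.

For $i\ne k$, this quantity is at most $(Z+M)c(M)|a_i|$. For $i=k$ we have $f_k=\beta$. Once $\kappa$ is large, $0<z_k\le\kappa q_1\le\tilde y_k\le nM$, and the quantity is at most $nM(b-\beta)$. Summing with $\sum_i|a_i|\le n/\sqrt\kappa$ and integrating, we find at $\tau_*$ that
\[
\frac{\|\m y-\tilde{\m y}\|_*^2}{nH}\le\frac{2M}\beta\Big[\frac{(Z+M)c(M)}{\sqrt\kappa}+M(b-\beta)\Big].
\]
By \eqref{eq:beta}, this is at most $q_1^2/4$ for large $\kappa$. Since $\|\tilde{\m y}(\tau_*)\|_*=q_1\sqrt{nH}$, we get $\xi(\tau_*)\ge q_1/2$. By \eqref{eq:supxi}, $\|\m y(\tau_*)\|_\infty>\eps$ for large $\kappa$, and so
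\[
\frac{B_\varphi(\eps)}H\ge\frac{\tau_*}H\ge\int_{q_1}^M\frac{dz}{b-\varphi(-z)} .
\]
Take the lower limit along the sequence of graphs, and then let $q_1\to0$ and $M\to\infty$.

\end{document}
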